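# A SHORT PROOF, AND A CORRECTION, OF PATH CONVERGENCE FOR DIFFUSIONS ON IMPLICIT MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An Implicit Manifold-valued Diffusion (IMD) is an ambient SDE whose coefficients are read off from a generator estimated on a point cloud. The main theorem of the paper introducing IMDs asserts that strong-resolvent convergence of the estimator forces weak convergence of the paths. We show that this is false as stated, even for reversible estimators on i.i.d. samples from a circle. It becomes true under a weakened form of a regularity assumption that the same paper imposes for its discretization result. Our proof uses only the Arzelà–Ascoli theorem, Doob's inequality and Gronwall's lemma, and it gives mean-square convergence of entire paths. We also show that the original hypothesis suffices on its own if the coefficients are regularized, and that the original graph-based IMDs converge whenever $N\epsilon^{d+2}/\log N\to\infty$.

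## 1 INTRODUCTION

A diffusion on a submanifold $\mathcal M\subset\mathbb R^D$ solves an SDE in $\mathbb R^D$ whose coefficients are obtained by applying its generator $\mathcal L$ to polynomials of degree at most two. When only samples of $\mathcal M$ are available, one can apply an estimated generator $\widehat{\mathcal L}_N$ to the same polynomials and interpolate the results. This is the IMD construction of [1].

Theorem 1 of [1] states that the resulting path laws converge whenever $\widehat{\mathcal L}_N\to\mathcal L$ in the strong-resolvent sense. Its proof passes through semigroups, finite-dimensional distributions and tightness. However, $e^{t\widehat{\mathcal L}_N}$ describes a jump process on the samples, and the IMD is a different process. This leads to the following question:

> *What does resolvent convergence say about the SDE itself, and can one see it without semigroups?*

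Section 3 fixes the definitions, Section 4 answers the question, and Section 5 treats two concrete constructions. The proofs are in the appendices and use no result of [1]. Our contributions are as follows.

- **A short proof.** We prove path convergence in two steps under a regularity assumption on the interpolated coefficients (Theorem 1). The whole argument is Appendix A.
- **A counterexample.** Without an added assumption the statement is false (Theorem 2). We therefore do not prove it verbatim.
- **A repair without the added assumption.** A regularized IMD converges for every resolvent-convergent sequence of Markov generators (Theorem 3).
- **The graph estimators.** The IMDs proposed in [1] converge unmodified in the usual bandwidth regime for pointwise consistency (Proposition 1).

## 2 RELATED WORKS

**IMDs** The construction and the convergence claim come from [1], and we know of no other proof of that claim. Appendix C of [1] infers that the jump process and the IMD have the same limit because their generators are close on each fixed smooth function. Our counterexample shows that this inference fails.

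**Limits of Graph Laplacians** The closest earlier argument is that of Ting, Huang and Jordan [2]. They pass from convergence on quadratic polynomials to convergence of the semigroup of the jump process. Our first step runs in the opposite direction, from resolvents to quadratic polynomials. Uniform consistency for discontinuous kernels is treated in [2; 3], and the calculation in Appendix D is a version of theirs.

**Classical Tools** Our first step uses the standard link between resolvent convergence and graph convergence of operators [4; 5]. Our second is the classical stability estimate for Lipschitz SDEs driven by a common noise. Such a coupling also appears in the discretization analysis of [1]. The counterexample exploits the harmonic averaging familiar from homogenization [6], and the regularization in Section 5.2 is Yosida's approximation [5]. We claim none of these tools as new.

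## 3 PRELIMINARIES: DIFFUSIONS AND THEIR AMBIENT LIFTS

**Notation** Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected $d$-dimensional submanifold without boundary, and $\iota$ is its inclusion. We write $|\cdot|$ for the Euclidean and Frobenius norms. The point clouds $\mathcal X_N=\{x_1,\dots,x_N\}$ become dense in $\mathcal M$. Expectations are conditional on the samples, and $T>0$ is fixed.

**The Target Process** Let $\mathcal L=\langle v,\nabla_{\mathcal M}\rangle+\frac12\Delta_{\mathcal M}$, where $v$ is a Lipschitz tangent field. (The proof in [1] takes smooth coefficients.) Set
$$b=\mathcal L\iota,\qquad P=\mathcal L(\iota\iota^\top)-\iota b^\top-b\iota^\top. \tag{1}$$
Then $P(x)$ is the orthogonal projection onto $T_x\mathcal M$, and $b,P$ are Lipschitz on $\mathcal M$. Given a Brownian motion $B$ in $\mathbb R^D$ and a starting point in $\mathcal M$, the equation
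$$dX_t=b(X_t)\,dt+P(X_t)\,dB_t \tag{2}$$
has a unique $\mathcal M$-valued strong solution, the Feller diffusion generated by $\mathcal L$. This is the standard extrinsic construction [7, Chapters 1 and 3], which is unchanged for Lipschitz $v$.

**The IMD** Given a matrix $\widehat{\mathcal L}_N$ acting on functions on $\mathcal X_N$, define the node coefficients
$$\widehat b_N=\widehat{\mathcal L}_N\iota,\qquad \widehat A_N=\widehat{\mathcal L}_N(\iota\iota^\top)-\iota\widehat b_N^\top-\widehat b_N\iota^\top. \tag{3}$$
These are interpolated to Borel fields $b_N$ and $A_N\succeq0$ on $\mathbb R^D$. With $\sigma_N=A_N^{1/2}$, an IMD is any weak solution of
$$dX^N_t=b_N(X^N_t)\,dt+\sigma_N(X^N_t)\,dB_t. \tag{4}$$
The nearest-neighbour interpolation of [1] is an *averaging rule*:
$$(b_N,A_N)(z)=\sum_i w_i(z)\,(\widehat b_N,\widehat A_N)(x_i),\qquad w_i\ge0,\quad\sum_iw_i=1. \tag{5}$$
We always solve (2) with the Brownian motion of (4). We assume that $X_0$ has a fixed law and that $\mathbb E|X_0^N-X_0|^2\to0$, as when both processes start at the same point.

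**Strong-Resolvent Convergence** Let $\|\cdot\|_N$ be either the maximum norm on $\mathcal X_N$ or the norm of $L^2(\nu_N)$. In the second case, which is the setting of [1], the $\nu_N$ are positive probability weights converging weakly to a measure of full support. For $u\in C(\mathcal M)$, write $u_N\rightsquigarrow u$ if $\|u_N-u\|_N\to0$. Such limits are unique, also along subsequences. They are preserved under multiplication by a continuous function.

Put $R_N^\lambda=(\lambda-\widehat{\mathcal L}_N)^{-1}$ and $R^\lambda=(\lambda-\mathcal L)^{-1}$. Strong-resolvent convergence on varying spaces [8] is the requirement that, for each $\lambda>0$,
$$u_N\rightsquigarrow u\quad\Longrightarrow\quad R_N^\lambda u_N\rightsquigarrow R^\lambda u. \tag{6}$$
For generators of contraction semigroups we have $\|R_N^\lambda\|\le1/\lambda$, so it is enough to check (6) with $u_N=u$ on a dense set of functions $u$.

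## 4 OPERATOR CONSISTENCY: WHEN IT IS SUFFICIENT

**A Sufficient Condition** Condition (6) does not prevent the coefficients from oscillating between neighbouring samples. It also says nothing about their values off $\mathcal M$. The following assumption addresses both points.

**Assumption R.** *There are $K<\infty$ and $\eta_N\to0$ such that, for all $z\in\mathbb R^D$ and $x\in\mathcal M$,*
$$|b_N(z)-b_N(x)|+|\sigma_N(z)-\sigma_N(x)|\le K|z-x|+\eta_N,\qquad |b_N(x)|+|\sigma_N(x)|\le K. \tag{7}$$
*Moreover, the fields reproduce the node values asymptotically: $\|b_N-\widehat b_N\|_N+\|A_N-\widehat A_N\|_N\to0$.*

For fields taking the values (3) at the nodes, Assumption 2 of [1] implies Assumption R with $\eta_N=0$. The slack $\eta_N$ also admits discontinuous fields, such as nearest-neighbour averages.

**Theorem 1.** *Suppose that $\widehat{\mathcal L}_N\to\mathcal L$ in the strong-resolvent sense and that Assumption R holds. Then every sequence of IMDs satisfies*
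$$\mathbb E\sup_{t\le T}|X_t^N-X_t|^2\longrightarrow0. \tag{8}$$
*In particular, the path laws converge on $C([0,T],\mathbb R^D)$, both weakly and in the Wasserstein-2 distance.*

The proof is in Appendix A. Compactness gives limit points of the coefficients, the resolvent identifies them, and Gronwall's lemma compares the paths. The argument needs neither self-adjointness nor locality of $\widehat{\mathcal L}_N$, nor orientability of $\mathcal M$, nor uniqueness for (4).

**Failure Without Regularity** Assumption R cannot simply be deleted.

**Theorem 2.** *Let the samples be i.i.d. uniform on the unit circle $\mathcal M\subset\mathbb R^2$. There are data-driven estimators $\widehat{\mathcal L}_N$ and $\widehat{\mathcal L}'_N$ with the following properties, almost surely.*

1. *Both are reversible Markov generators whose node coefficients are bounded uniformly in $N$.*
2. *Both converge to $\frac12\Delta_{\mathcal M}$ in the strong-resolvent sense, in the maximum norm and in $L^2$ of their reversible measures.*
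3. *Their node coefficients satisfy $\widehat b'_N=2\widehat b_N$ and $\widehat A'_N=2\widehat A_N$.*

*Consequently, whichever averaging weights (5) are used for the pair, at least one of the two sequences of IMDs started at $(1,0)$ fails to converge weakly to Brownian motion on $\mathcal M$.*

The reason is that one IMD is the other run at double speed. The construction is in Appendix B.

## 5 TWO FAMILIES OF CONSISTENT DIFFUSIONS

### 5.1 GRAPH-BASED IMDS

Let $W_{ij}=\mathbf 1\{|x_i-x_j|\le\epsilon\}$, $m_j=\sum_lW_{jl}$ and $\alpha\in[0,1]$. With its scaling constant made explicit, the estimator of [1] is
$$\widehat{\mathcal L}^{(\alpha)}_Nu(x_i)=\frac{d+2}{\epsilon^2}\,\frac{\sum_jW_{ij}m_j^{-\alpha}\,(u(x_j)-u(x_i))}{\sum_jW_{ij}m_j^{-\alpha}}. \tag{9}$$

**Proposition 1.** *Let the samples be i.i.d. with a positive density $q\in C^2(\mathcal M)$. Suppose that $\epsilon\to0$ and $N\epsilon^{d+2}/\log N\to\infty$. Interpolate by any weighted average over the $k$ nearest samples, where $1\le k=o(N)$. Then, almost surely, Assumption R and (8) hold, with target generator*
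$$\mathcal L=(1-\alpha)\langle\nabla_{\mathcal M}\log q,\nabla_{\mathcal M}\rangle+\tfrac12\Delta_{\mathcal M}.$$

The proof is in Appendix D.

### 5.2 REGULARIZED IMDS

One can instead keep the hypothesis of [1] and alter the construction. Let $\widehat{\mathcal L}_N$ be a Markov generator, as in the proof in [1]. For $\lambda>0$, replace it in (3) by its Yosida approximation $\widehat{\mathcal L}_N^\lambda=\lambda(\lambda R_N^\lambda-I)$. Then use (5) with
$$w_i(z)\propto\nu_N(x_i)\,\big(\operatorname{dist}(z,\mathcal X_N)+\lambda^{-1}-|z-x_i|\big)_+, \tag{10}$$
taking $\nu_N$ uniform in the maximum-norm case. Let $X^{N,\lambda}$ be any resulting IMD. It requires no knowledge of $\mathcal M$ or $\mathcal L$.

**Theorem 3.** *If Markov generators $\widehat{\mathcal L}_N$ converge to $\mathcal L$ in the strong-resolvent sense, then*
$$\lim_{\lambda\to\infty}\limsup_{N\to\infty}\ \mathbb E\sup_{t\le T}|X_t^{N,\lambda}-X_t|^2=0.$$
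*Hence (8) holds for $X^{N,\lambda_N}$ along some sequence $\lambda_N\to\infty$.*

The proof is in Appendix E.

## 6 CONCLUSION AND OUTLOOK

Resolvent convergence identifies the limit of the IMD coefficients when they have a uniform limit, but does not provide one. Once regularity or regularization provides it, path convergence follows from a single coupling estimate.

We do not claim that Assumption R is necessary for a particular sequence to converge. Also, Proposition 1 is narrower than Assumption 1 of [1], which allows $C^1$ densities and smaller bandwidths. Our counterexample uses a different estimator from (9), so we leave convergence of the unregularized graph IMD in that wider regime undecided.

## A PROOF OF THEOREM 1

**Step 1: The coefficients converge.** Suppose that $f$ is smooth and that $\widehat{\mathcal L}_Nf\rightsquigarrow g\in C(\mathcal M)$ along a subsequence. By (6),
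$$f=R_N^1(f-\widehat{\mathcal L}_Nf)\rightsquigarrow R^1(f-g).$$
Thus $f=R^1(f-g)$, and applying $1-\mathcal L$ gives
$$g=\mathcal Lf. \tag{11}$$

By (7) and Arzelà–Ascoli, every subsequence of $(b_N,\sigma_N)$ has a further subsequence converging uniformly on $\mathcal M$ to a Lipschitz pair $(\bar b,\bar\sigma)$. The slack $\eta_N$ does not affect the usual proof: extract a limit on a countable dense set, then use finite nets.

Along this subsequence $\widehat{\mathcal L}_N\iota=\widehat b_N\rightsquigarrow\bar b$, so $\bar b=b$ by (11). Next, (3) gives
$$\widehat{\mathcal L}_N(\iota\iota^\top)\rightsquigarrow\bar\sigma^2+\iota b^\top+b\iota^\top,$$
so $\bar\sigma^2=P$ by (11) and (1). Since $\bar\sigma\succeq0$ and $P$ is a projection, $\bar\sigma=P$.

The whole sequence therefore converges uniformly on $\mathcal M$ to $(b,P)$. Together with (7), this gives $\delta_N\to0$ such that
$$|b_N(z)-b(x)|+|\sigma_N(z)-P(x)|\le K|z-x|+\delta_N\qquad(z\in\mathbb R^D,\ x\in\mathcal M). \tag{12}$$

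**Step 2: The paths converge.** Put $Z=X^N-X$ and $\tau_m=\inf\{t:|Z_t|\ge m\}$. The function $\phi(t)=\mathbb E\sup_{s\le t\wedge\tau_m}|Z_s|^2$ is finite. Subtract (2) from (4). Apply Cauchy–Schwarz to the drift, and Doob's inequality and Itô's isometry to the noise. Since $X_s\in\mathcal M$, (12) applies, and for $t\le T$,
$$\begin{aligned}
\phi(t)&\le3\mathbb E|Z_0|^2+3\,\mathbb E\int_0^{t\wedge\tau_m}\Big(T|b_N(X^N_s)-b(X_s)|^2+4|\sigma_N(X^N_s)-P(X_s)|^2\Big)ds\\
&\le3\mathbb E|Z_0|^2+6(T+4)\int_0^t\big(K^2\phi(s)+\delta_N^2\big)\,ds.
\end{aligned}$$
Gronwall's lemma and $m\to\infty$ give
$$\mathbb E\sup_{t\le T}|Z_t|^2\le\big(3\mathbb E|Z_0|^2+6T(T+4)\delta_N^2\big)\,e^{6T(T+4)K^2}. \tag{13}$$
The right side tends to zero. The law of $X$ does not depend on $N$, so this coupling also gives convergence of the path laws. □

Step 2 used only (12). We reuse the implication (12) ⇒ (13) in Appendices D and E.

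## B PROOF OF THEOREM 2

Identify points of the circle with angles, and let $\mu$ be the uniform probability measure. Write $e_k(x)=e^{\mathrm ikx}$, and let $\mathcal T_n$ be the trigonometric polynomials of degree at most $n$. Give sample $j$ the colour $s(j)=j\bmod2$, and let $I_s$ be the set of indices $j\le N$ of colour $s$.

**Quadrature weights** Fix $n$. By the strong law of large numbers, the bilinear form $|I_s|^{-1}\sum_{j\in I_s}f(x_j)g(x_j)$ on real polynomials in $\mathcal T_{2n}$ converges almost surely to the inner product of $L^2(\mu)$. For large $N$ it is therefore nondegenerate, and it represents $f\mapsto\int f\,d\mu$ by a polynomial $g_s$ that tends uniformly to $1$. The weights $\omega_j=g_{s(j)}(x_j)/|I_{s(j)}|$ satisfy
$$\sum_{j\in I_s}\omega_jf(x_j)=\int f\,d\mu\qquad(f\in\mathcal T_{2n},\ s=0,1). \tag{14}$$

Let $n=n_N\ge2$ be the largest integer for which both forms are nondegenerate and $\frac12\le g_0,g_1\le2$. Nondegeneracy forces $4n+1\le|I_s|$. Almost surely, then, $n_N$ is defined for all large $N$ and tends to infinity. For the remaining $N$, set both estimators to zero.

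**The estimators** Let $V_n(x)\propto(1+\cos x)^n$ be the de la Vallée Poussin kernel, normalized by $\int V_n\,d\mu=1$. By the binomial theorem, its Fourier coefficients for $|k|\le n$ are
$$\gamma_k=\binom{2n}{n+k}\Big/\binom{2n}{n}=\prod_{r=1}^{|k|}\Big(1-\frac{2r-1}{n+r}\Big)=1-\frac{k^2}{n}+O_k(n^{-2}). \tag{15}$$
Take positive numbers $a_s,p_s$ with $p_0+p_1=1$ and $p_0/a_0+p_1/a_1=1$, and define
$$\widehat{\mathcal L}_Nu(x_j)=\frac{na_{s(j)}}2\sum_lV_n(x_j-x_l)\,p_{s(l)}\,\omega_l\,\big(u(x_l)-u(x_j)\big). \tag{16}$$
This is a Markov generator, reversible for $\nu_N(x_j)=p_{s(j)}\omega_j/a_{s(j)}$. These weights are uniformly comparable to $1/N$. By (14), they sum to one and converge weakly to $\mu$.

Suppose that $u(x_j)=c_{s(j)}e_k(x_j)$ with $|k|\le n$, and put $\bar c=p_0c_0+p_1c_1$. Applying (14) to each colour gives
$$\widehat{\mathcal L}_Nu(x_j)=\frac{na_{s(j)}}2\big(\gamma_k\bar c-c_{s(j)}\big)e_k(x_j). \tag{17}$$

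**The resolvents** Fix $k$ and $\lambda>0$. By (17), such functions form an invariant subspace. Hence $R_N^\lambda e_k$ has this form, with
$$\lambda c_s-1=\frac{na_s}2(\gamma_k\bar c-c_s),\qquad s=0,1. \tag{18}$$
The maximum principle gives $|c_s|\le1/\lambda$. Dividing (18) by $n$ then shows that $c_s=\bar c+O(1/n)$. Multiplying (18) by $p_s/a_s$ and summing over $s$ yields
$$\lambda\bar c-1+O(1/n)=\frac n2(\gamma_k-1)\bar c=-\frac{k^2}2\bar c+O(1/n).$$
So $c_0,c_1\to(\lambda+k^2/2)^{-1}$. In other words, $R_N^\lambda e_k\rightsquigarrow(\lambda-\frac12\Delta_{\mathcal M})^{-1}e_k$ in the maximum norm. Trigonometric polynomials are dense, and $\|R_N^\lambda\|\le1/\lambda$ in both norms. Therefore (6) holds in both.

**The coefficients** Define $\widehat{\mathcal L}_N$ and $\widehat{\mathcal L}'_N$ by the respective choices
$$(a_0,a_1;p_0,p_1)=\big(\tfrac14,2;\tfrac17,\tfrac67\big)\qquad\text{and}\qquad\big(\tfrac12,4;\tfrac37,\tfrac47\big).$$
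Both satisfy the two constraints. Setting $c_0=c_1=1$ in (17) gives
$$\widehat{\mathcal L}_Ne_k(x_j)=\tfrac12\,a_{s(j)}\,n(\gamma_k-1)\,e_k(x_j).$$
For $|k|\le2$ this is bounded uniformly in $N$, and it does not involve $p_0,p_1$. Hence $\widehat{\mathcal L}'_N=2\widehat{\mathcal L}_N$ on $\mathcal T_2$, which contains the entries of $\iota$ and $\iota\iota^\top$. This proves properties 1–3.

**The paths** We first check that the IMD laws are well defined. The matrix $\widehat A_N(x_j)$ is a sum of outer products of chords from $x_j$, almost surely with positive coefficients. It is positive definite because three distinct points of a circle are not collinear. For each large $N$, the averaged coefficients are thus bounded, Borel and uniformly elliptic. An SDE with such coefficients has a weak solution [9, Section 2.6]. In the plane this solution is unique in law ([10, Exercise 7.3.4] and Girsanov's theorem).

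By property 3, the second IMD $X'^N$ has the law of $(X^N_{2t})_{t\ge0}$. In particular, $X'^N_{T/2}$ and $X^N_T$ have the same law. If both sequences converged to Brownian motion on the circle, that process would have the same law at times $T/2$ and $T$. This is impossible, since its first coordinate has mean $e^{-t/2}$ at time $t$. □

**Remark** These estimators also have the two further properties used in the proof in [1]. First, bounded coefficients give its uniform fourth-moment bound on increments. Second, by (14) and (15), the jump rates from a node of colour $s$ have second moment $na_s(1-\gamma_1)=O(1)$ and fourth moment $na_s(3-4\gamma_1+\gamma_2)=O(1/n)$. By Cauchy–Schwarz, the third absolute moment vanishes in the limit. Taylor's formula then gives
$$\widehat{\mathcal L}_Nf-\langle\widehat b_N,\nabla f\rangle-\tfrac12\widehat A_N:\nabla^2f\to0$$
uniformly on the nodes for every smooth $f$ on $\mathbb R^2$. This is the comparison behind Proposition 3 of [1].

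## C LOCAL AVERAGES

Let $\Lambda$ be a Lipschitz constant for both $b$ and $P$ on $\mathcal M$, with respect to Euclidean distance.

**Lemma 1.** *Use (5) with $\widehat A_N\succeq0$, and suppose that $w_i(z)=0$ whenever $|z-x_i|>\operatorname{dist}(z,\mathcal M)+r$. Put*
$$\kappa=\sup_z\Big(\Big|\sum_iw_i(z)(\widehat b_N-b)(x_i)\Big|+\Big|\sum_iw_i(z)(\widehat A_N-P)(x_i)\Big|\Big).$$
*Then (12) holds with $K=4\Lambda$ and $\delta_N=2\Lambda r+\kappa+\sqrt{D\kappa}$.*

*Proof.* Fix $z\in\mathbb R^D$ and $x\in\mathcal M$. Every sample of positive weight lies within $\ell=2|z-x|+r$ of $x$. Hence $|b_N(z)-b(x)|\le\kappa+\Lambda\ell$.

Let $Q=\sum_iw_i(z)P(x_i)$. Then $\operatorname{tr}Q=d$ and $0\preceq Q\preceq I$, so $Q^{1/2}\succeq Q$. Therefore
$$|Q^{1/2}-P(x)|^2=2d-2\operatorname{tr}\big(P(x)Q^{1/2}\big)\le2d-2\operatorname{tr}\big(P(x)Q\big)=\sum_iw_i(z)|P(x_i)-P(x)|^2\le\Lambda^2\ell^2.$$
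Positive semidefinite matrices satisfy $\|A^{1/2}-Q^{1/2}\|_{\rm op}\le\|A-Q\|_{\rm op}^{1/2}$ [11, Theorem X.1.1]. Thus $|\sigma_N(z)-Q^{1/2}|\le\sqrt{D\kappa}$. Adding the three bounds proves the lemma. □

## D PROOF OF PROPOSITION 1

Fix a smooth $f$. Let $v_d$ be the volume of the unit ball in $\mathbb R^d$, and put
$$S_i[g]=\frac1{Nv_d\epsilon^d}\sum_jW_{ij}\,g(x_j).$$
Here $g$ may depend on $x_i$. Suppose that $|g|\le G$ on $\mathcal M\cap B(x_i,\epsilon)$. Conditionally on $x_i$, the terms $W_{ij}g(x_j)$ with $j\ne i$ are independent, bounded by $G$, and of variance $O(G^2\epsilon^d)$. By Bernstein's inequality, with probability at least $1-2N^{-3}$,
$$\Big|S_i[g]-\frac1{v_d\epsilon^d}\int_{\mathcal M\cap B(x_i,\epsilon)}gq\,d\mathrm{vol}\Big|\le CG\sqrt{\frac{\log N}{N\epsilon^d}}=o(G\epsilon). \tag{19}$$
The contribution of $j=i$ is absorbed in this bound. Apply it to $g=1$, and to $g=q^{-\alpha}(f-f(x_i))$, for which $G=O(\epsilon)$. By a union bound and Borel–Cantelli, almost surely both estimates hold for all $i$ and all large $N$.

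In normal coordinates $y$ at $x$, the volume density is $1+O(|y|^2)$ and $|\exp_xy-x|=|y|+O(|y|^3)$, uniformly in $x$. The domain in (19) therefore differs from $\{|y|\le\epsilon\}$ by a set of volume $O(\epsilon^{d+2})$. On that ball, $y$ has mean zero and $yy^\top$ has mean $\epsilon^2I/(d+2)$. Taylor expansion now gives, uniformly in $i$,
$$S_i[1]=q(x_i)+o(\epsilon),\qquad S_i\big[q^{-\alpha}(f-f(x_i))\big]=\frac{\epsilon^2}{d+2}\,q(x_i)^{1-\alpha}\mathcal Lf(x_i)+o(\epsilon^2).$$

In (9) we may replace $m_j^{-\alpha}$ by $S_j[1]^{-\alpha}=q(x_j)^{-\alpha}+o(\epsilon)$, since the common factor cancels. Divide both sums in (9) by $Nv_d\epsilon^d$. The numerator differs from the second expression above by $o(\epsilon)\,O(\epsilon)$, and the denominator is $q(x_i)^{1-\alpha}+o(1)$. Hence
$$\max_i\big|\widehat{\mathcal L}^{(\alpha)}_Nf(x_i)-\mathcal Lf(x_i)\big|\to0.$$

Taking for $f$ the entries of $\iota$ and $\iota\iota^\top$ shows that $(\widehat b_N,\widehat A_N)$ converges to $(b,P)$ uniformly on the nodes. So $\kappa\to0$ in Lemma 1.

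For each fixed $r>0$, the law of large numbers on a finite cover shows that eventually every ball of radius $r$ centred on $\mathcal M$ contains at least $k$ samples. The $k$ nearest samples to any $z$ then lie within $\operatorname{dist}(z,\mathcal M)+r$ of $z$. So we may also take $r\to0$ in Lemma 1.

Thus (12) holds with $\delta_N\to0$, and (13) gives (8). Assumption R follows from (12) at the pairs $(z,x)$ and $(x,x)$, together with uniform convergence on the nodes. □

## E PROOF OF THEOREM 3

The matrix $\lambda R_N^\lambda$ is stochastic, so $\widehat{\mathcal L}_N^\lambda$ is a Markov generator and its node covariances are positive semidefinite. The weights (10) are continuous in $z$. Hence (4) has bounded continuous coefficients and admits a weak solution [10, Chapter 6].

Let $\mathcal L^\lambda=\lambda(\lambda R^\lambda-I)$, and define $(b^\lambda,A^\lambda)$ by (1) with $\mathcal L^\lambda$ in place of $\mathcal L$. For fixed $\lambda$, (6) shows that the node coefficients of $\widehat{\mathcal L}_N^\lambda$ converge to $(b^\lambda,A^\lambda)$ in $\|\cdot\|_N$. For smooth $f$, the Feller property gives $\mathcal L^\lambda f=\lambda R^\lambda\mathcal Lf\to\mathcal Lf$ uniformly as $\lambda\to\infty$. Therefore
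$$\kappa_\lambda:=\sup_{\mathcal M}|b^\lambda-b|+\sup_{\mathcal M}|A^\lambda-P|\longrightarrow0.$$

We claim that, for fixed $\lambda$ and large $N$,
$$\sup_z\Big|\sum_iw_i(z)u(x_i)\Big|\le C_\lambda\|u\|_N. \tag{20}$$
This is immediate for the maximum norm. In the $L^2$ case, put $\rho=1/\lambda$. The limit of $\nu_N$ has full support, so a finite cover gives $c>0$ with $\nu_N(B(x,\rho/2))\ge c$ for all $x\in\mathcal M$ and all large $N$. The bracket in (10) is at most $\rho$. It is at least $\rho/2$ for samples within $\rho/2$ of a nearest sample to $z$. Hence $w_i(z)\le2\nu_N(x_i)/c$, and Cauchy–Schwarz gives (20).

By (20), the quantity $\kappa$ of Lemma 1 satisfies $\limsup_N\kappa\le\kappa_\lambda$. Since the samples become dense, the lemma applies with $r=2/\lambda$ for large $N$. Thus (12) holds with $K=4\Lambda$, which does not depend on $\lambda$, and with
$$\limsup_N\delta_N\le4\Lambda/\lambda+\kappa_\lambda+\sqrt{D\kappa_\lambda}.$$
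Insert this in (13) and let $\lambda\to\infty$. A diagonal choice gives the sequence $\lambda_N$. □
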